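# Sample-Size Limits of Alternating Minimization for Sparse Multi-Response Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating minimization (AltMin) fits a multi-response linear model by updating the coefficients and the noise covariance in turn. Chen and Banerjee showed that, with enough samples, it converges geometrically to the oracle error from any initialization. We determine how far this can be pushed in their leading example, an $s$-sparse vector in $\mathbb R^p$ under an $L_0$ constraint. We assume standard Gaussian designs, Gaussian noise with well-conditioned covariance, and exactly solved subproblems. Let $m$ be the number of responses and $h=s\log(ep/s)$, and suppose $s\le m/8$ and $h\le m^{2-\zeta}$ for a fixed $\zeta>0$. Up to constants, the sample size needed to reach the oracle error is $m$ from a least-squares start and $m+\sqrt{mh/\log m}$ from every start. Geometric convergence from every start needs $m+h/\log m$. The lower bounds use data-dependent starts that nearly interpolate one combination of the responses. In particular, when $h\gg m\log m$, arbitrary initialization is strictly worse than good initialization.

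## 1 Introduction

We study the pooled linear model with $m$ responses,
$$y_i=X_i\theta_*+\eta_i,\qquad i=1,\dots,n, \tag{1}$$
where $X_i\in\mathbb R^{m\times p}$, the vector $\theta_*$ has $s$ nonzero entries, and the covariance $\Sigma_*$ of $\eta_i$ is unknown. Let $\mathcal R=\{\theta:\|\theta\|_0\le s\}$. AltMin optimizes the Gaussian likelihood one block at a time:
$$\hat\Sigma(\theta)=\frac1n\sum_i(y_i-X_i\theta)(y_i-X_i\theta)^T,\qquad \theta_{t+1}\in\operatorname*{argmin}_{\theta\in\mathcal R}\sum_i\big\|\hat\Sigma(\theta_t)^{-1/2}(y_i-X_i\theta)\big\|^2. \tag{2}$$
The squared Gaussian width of the error cone has order $h=s\log(ep/s)$. For well-conditioned $\Sigma_*$, the error rate of the oracle that knows $\Sigma_*$ is $e_{\rm orc}=\sqrt{h/(nm)}$.

The unconstrained iteration goes back to Oberhofer and Kmenta [8]. Finite-sample guarantees with fresh data in every step were given in [5, 2]. Chen and Banerjee [1] removed the resampling and allowed non-convex constraints. In our setting, they prove geometric convergence from every start for $n\gtrsim m+h^2/m$, and the oracle error for $n\gtrsim h^2/m+m^3/h+m^2$. They conclude that arbitrary and good initializations perform equally well once there is enough data. To our knowledge, all existing guarantees need $n\gtrsim m+h$, and no matching lower bound is known. Drton and Richardson [3] showed that a related two-equation likelihood can be multimodal, with a probability that vanishes as $n$ grows.

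We find three thresholds. For $s\le m/8$ and $h\le m^{2-\zeta}$, under the Gaussian assumptions of Section 3.1, they are as follows.

| Guarantee | Sample size, up to constants | Theorems |
|---|---|---|
| Oracle error from least squares | $m$ | 5 |
| Oracle error from every start | $m+\sqrt{mh/\log m}$ | 1, 2 |
| Geometric convergence from every start | $m+h/\log m$ | 3, 4 |

The term $m$ is necessary because $\hat\Sigma$ is singular for $n<m$. For example, take $s=m/8$ and $\log p=\sqrt m$. The thresholds are then $m$, $m^{5/4}/\sqrt{\log m}$ and $m^{3/2}/\log m$, whereas [1] requires $m^2$.

These results limit and extend [1] in three ways. First, the equivalence of arbitrary and good initialization fails below the middle threshold, where AltMin has spurious fixed points. Second, between the last two thresholds AltMin always succeeds but can be slow. Third, the Gaussian width overstates the sample size needed. If $p$ is polynomial in $m$, the thresholds coincide and $n\gtrsim m+s$ suffices, with no factor $\log p$.

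Section 2 explains the mechanism, Section 3 states the results, and Section 4 concludes. The proofs are in the supplementary material.

## 2 Strategy to Locate the Thresholds

Define
$$L(\theta)=\log\det\hat\Sigma(\theta),\qquad J(\theta,\theta')=\operatorname{Tr}\big(\hat\Sigma(\theta)^{-1}\hat\Sigma(\theta')\big).$$
The update (2) minimizes $J(\theta_t,\cdot)$, and $J(\theta,\theta)=m$. The eigenvalues of $\hat\Sigma(\theta)^{-1}\hat\Sigma(\theta')$ are positive, so
$$L(\theta')-L(\theta)\le m\log\frac{J(\theta,\theta')}m\le J(\theta,\theta')-m, \tag{3}$$
$$J(\theta,\theta')\le m\ \Longrightarrow\ \hat\Sigma(\theta')\preceq m\,\hat\Sigma(\theta). \tag{4}$$

The following heuristic guides the proofs. When $n\ll h$, a sparse vector can fit a fixed combination $v$ of the responses to accuracy about $e^{-h/n}$. If $v$ is chosen together with the support, the accuracy improves to about $e^{-h/(n-m)}$. Such a start beats all distant competitors in direction $v$ by a factor of about $e^{mh/n^2}$. By (4), one step can raise a residual variance by a factor of at most $m$. So AltMin should be trapped if $mh/n^2\gg\log m$. Otherwise it should need at least about $h/(n\log m)$ steps to undo the overfit.

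The difficult direction is to show that AltMin does escape above the threshold. The usual comparison with $\theta_*$ fails, since $J(\theta,\theta_*)$ may be exponentially large. We instead find a competitor on a new false support, which overfits the same directions slightly less and has smaller false coefficients.

## 3 Statistical Limits of Alternating Minimization

### 3.1 Preliminaries

Throughout, $m\ge2$ and $p\ge2s\ge2$. Every result assumes the following.

**(A1)** All entries of $X_1,\dots,X_n$ are independent standard Gaussians.

**(A2)** The $\eta_i$ are i.i.d. $N(0,\Sigma_*)$, independent of the designs, with $\kappa^{-1}I\preceq\Sigma_*\preceq\kappa I$.

**(A3)** $n\ge C_0(m+s+h/m)$ for a sufficiently large constant $C_0$.

Constants depend only on $\kappa$, and in Theorem 2 also on $\zeta$. "With high probability" (w.h.p.) means with probability at least $1-Ce^{-c\min\{m,h\}}$.

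Let $T$ be the support of $\theta_*$. Write $\epsilon=\|\theta-\theta_*\|$, and likewise $\epsilon'$ and $\epsilon_t$. Let $E\in\mathbb R^{n\times m}$ have rows $\eta_i^T$, and let $G_j\in\mathbb R^{n\times m}$ have rows $(X_ie_j)^T$. Put
$$\mathcal X(u)=\sum_ju_jG_j,\qquad R(\theta)=E-\mathcal X(\theta-\theta_*),$$
so that $\hat\Sigma(\theta)=R(\theta)^TR(\theta)/n$. The standard Gaussian measure on $\mathbb R^{n\times m}$ is denoted by $\mathsf g$.

**Definition 1 (descent sequence and fixed point)** A sequence in $\mathcal R$ is a *descent sequence* if $J(\theta_t,\theta_{t+1})\le m$ for all $t$. A point $\theta\in\mathcal R$ is a *fixed point* if it minimizes $J(\theta,\cdot)$ over $\mathcal R$.

Exact AltMin produces a descent sequence. So does any inexact solver that does not increase the objective in (2).

**Definition 2 (collapsed direction)** Let $b_1\le\dots\le b_m$ be the eigenvalues of $B=\hat\Sigma(\theta)/(1+\epsilon^2)$, with orthonormal eigenvectors $v_j$. For a small constant $c_0$, call $v_j$ *collapsed* if $b_j<c_0$. Let $r$ be the number of collapsed directions, and put $\tau=\|\theta_{T^c}\|/\sqrt{1+\epsilon^2}$.

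**Lemma 1 (limits on collapse)** *W.h.p., every $\theta\in\mathcal R$ has $b_1>0$ and satisfies, with $k=\|\theta_{T^c}\|_0$,*
$$r+\sum_{j\le r}\log\frac{c_0}{b_j}\le\frac Cn\log\binom pk\le\frac{Ch}n,\qquad r\le\frac{C\tau^2h}n. \tag{5}$$

**Lemma 2 (covering by false supports)** *Let $1\le k\le s\le m^2$ and $p\ge m^{20}$. Condition on $E$ and $(G_j)_{j\in T}$, and let $A$ be a Borel set with*
$$\log\mathsf g(A)\ge-k\log p+7k\sqrt{\log p\,\log m}.$$
*With probability at least $1-e^{-m^4}$, we have $\mathcal X(u)\in A$ for some $u$ with $k$ nonzero entries, all outside $T$ and equal to $k^{-1/2}$.*

**Remark:** For Euclidean balls, results of this type are rate-distortion theorems for sparse regression codes [9]. Our proof uses a truncated second moment, an idea found in [9] and in multivariate covering lemmas [7]. Hypercontractivity lets us handle arbitrary sets.

### 3.2 Threshold for Arbitrary Initializations

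**Theorem 1 (lower bound: traps)** *Suppose $s\le m/8$, $\|\theta_*\|\le1$ and $n\le c\sqrt{mh/\log m}$ for a sufficiently small $c$. W.h.p. there is a unit vector $\theta_0\in\mathcal R$ such that every descent sequence from $\theta_0$ satisfies*
$$\operatorname{supp}\theta_t\cap T=\emptyset\quad\text{and}\quad\epsilon_t\ge\tfrac12\qquad\text{for all }t.$$
*Moreover, there is a fixed point with these two properties.*

**Theorem 2 (matching upper bound)** *Fix $\zeta\in(0,1)$. Suppose $s\le m$, $h\le m^{2-\zeta}$ and $n\ge C_2\big(m+\sqrt{mh/\log m}\big)$ for a sufficiently large $C_2$. W.h.p., AltMin from every $\theta_0\in\mathcal R$ satisfies*
$$\epsilon_t\le Ce_{\rm orc}+2^{t_0-t}\qquad\text{for all }t\ge t_0=Cm\log(2+\epsilon_0).$$
*In particular, every fixed point has error at most $Ce_{\rm orc}$.*

**Remark:** The start in Theorem 1 depends on the data, as the uniform analysis of [1] permits. Its proof counts pairs of near-interpolants, in the manner of overlap-gap arguments [4].

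### 3.3 Threshold for Geometric Convergence

**Theorem 3 (lower bound: slow escape)** *Suppose $s\le m^2$, the nonzero entries of $\theta_*$ are $\pm s^{-1/2}$, and $n\le ch/\log m$ for a sufficiently small $c$. W.h.p. there is $\theta_0\in\mathcal R$ with $\epsilon_0=\sqrt2$ such that every descent sequence from it has $\epsilon_t\ge c'$ for all $t\le h/(8n\log m)$. Here $c'>0$ is a constant.*

**Theorem 4 (matching upper bound)** *Suppose $n\ge C_1h/\log m$ for a sufficiently large $C_1$. W.h.p., AltMin from every $\theta_0\in\mathcal R$ satisfies $\epsilon_t\le Ce_{\rm orc}+2^{-t}\epsilon_0$ for all $t$.*

**Remark:** Under the conditions of Theorem 3, suppose $n=o(h/\log m)$. Then no bound of the form in [1, Theorem 1] can hold with contraction factor $1/2$ and vanishing limiting error.

### 3.4 Bound with Good Initializations

**Theorem 5 (least-squares start)** *Let $\theta_0$ minimize $\|R(\theta)\|_F$ over $\mathcal R$. Under (A1)–(A3) alone, w.h.p. every descent sequence from $\theta_0$ has $\epsilon_t\le Ce_{\rm orc}$ for all $t$. The constrained maximum likelihood estimator exists and obeys the same bound.*

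**Remark:** Under the conditions of Theorem 1 with $nm\gg h$, the same data set has both a consistent AltMin run and a run that never selects a true coordinate.

## 4 Conclusions

For Gaussian sparse regression with $s\le m/8$ and $h\le m^{2-\zeta}$, we have located three sample-size thresholds for AltMin up to constants. The middle one is the geometric mean of the other two. We have not determined the middle threshold outside this range, and our lower bounds do not cover starts drawn independently of the data. The upper bounds, like those of [1], assume that the $L_0$-constrained least-squares problem is solved globally.

## References

[1] S. Chen and A. Banerjee. An improved analysis of alternating minimization for structured multi-response regression. *NeurIPS*, 2018.

[2] S. Chen and A. Banerjee. Alternating estimation for structured high-dimensional multi-response models. arXiv:1606.08957.

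[3] M. Drton and T. Richardson. Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. *Biometrika*, 2004.

[4] D. Gamarnik and I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.*, 2022.

[5] P. Jain and A. Tewari. Alternating minimization for regression problems with vector-valued outputs. *NeurIPS*, 2015.

[6] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.

[7] P. Noorzad, M. Effros and M. Langberg. The multivariate covering lemma and its converse. arXiv:1508.03349.

[8] W. Oberhofer and J. Kmenta. A general procedure for obtaining maximum likelihood estimates in generalized regression models. *Econometrica*, 1974.

[9] R. Venkataramanan and S. Tatikonda. The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding. arXiv:1401.5272.

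[10] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

---

# Supplementary Material

## S1 Preliminaries

We use Gaussian concentration, Bernstein's inequality and volumetric nets in their standard forms [10]. We also use hypercontractivity [6]. If $U_\varrho F(z)=\mathbb EF(\varrho z+\sqrt{1-\varrho^2}g)$ with $g$ standard Gaussian, then $\|U_\varrho F\|_{1+\alpha}\le\|F\|_{1+\varrho^2\alpha}$ under Gaussian measure for $\alpha>0$.

Write $\langle A,A'\rangle=\operatorname{Tr}(A^TA')$, and put
$$S=\hat\Sigma(\theta_*),\qquad \mathcal G(a)=a_0E+\sum_{j\in T}a_jG_j,\qquad \omega=\sqrt{\frac{m^2+h}n},\qquad\rho=\frac\omega{\sqrt m}.$$
By (A3), $e_{\rm orc}\le\rho\le C_0^{-1/2}$. Every $\theta\in\mathcal R$ has a representation
$$R(\theta)/\sqrt{1+\epsilon^2}=\mathcal G(a)-\tau\mathcal X(u),\qquad\|a\|^2+\tau^2=1, \tag{S.1}$$
where $u$ is an $s$-sparse unit vector supported outside $T$.

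**Lemma S.1** *W.h.p., the following hold for all $a$, all $2s$-sparse unit vectors $u$ and all symmetric $\Omega$.*

*(a) $c\|a\|^2I\preceq\mathcal G(a)^T\mathcal G(a)/n\preceq C\|a\|^2I$, and $\|\mathcal X(u)\|_2\le C\sqrt{n+h}$.*

*(b) $|\langle\Omega,\mathcal X(u)^T\mathcal X(u)/n-I\rangle|\le C(\omega\|\Omega\|_F+\omega^2\|\Omega\|_2)$. In particular, $nm/2\le\|\mathcal X(u)\|_F^2\le2nm$.*

*(c) $|\langle\Omega,E^T\mathcal X(u)\rangle|\le C\|\Omega\|_F\sqrt{n(m\operatorname{rank}\Omega+h)}$. If $u$ is supported outside $T$ and $\|a\|\le1$, the same holds with $\mathcal G(a)$ in place of $E$.*

*(d) $|\langle\Omega,E^T\mathcal X(u)\rangle|\le Cnm\,e_{\rm orc}$ for $\Omega\in\{I,S^{-1}\}$.*

*Proof:* Each claim bounds a form that is linear or quadratic in each argument, so it suffices to check it on $1/4$-nets. The nets for $u$ over all supports have $e^{O(h)}$ points in total.

Part (a) follows from $\chi^2$ tails for $\|\mathcal G(a)v\|^2$ and $\|\mathcal X(u)v\|^2$.

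For (b), Bernstein's inequality bounds the deviation by $C(\|\Omega\|_F\sqrt{x/n}+\|\Omega\|_2x/n)$ with probability $1-2e^{-x}$. Take $x=C(m^2+h)$, and use a net of $9^{m^2}$ points for the norm $\omega\|\cdot\|_F+\omega^2\|\cdot\|_2$.

For (c), given $E$, the matrix $E^T\mathcal X(u)$ has the law of $(nS)^{1/2}Z$ with $Z$ an $m\times m$ standard Gaussian matrix. The supremum over $\|\Omega\|_F\le1$ of rank at most $j$ has mean at most $C\sqrt{nmj}$ and is $C\sqrt n$-Lipschitz in $Z$. Apply concentration at level $e^{-C(h+m)}$ and sum over $j$. For $\mathcal G(a)$, condition also on $(G_j)_{j\in T}$ and add a net in $a$.

In (d), the form is conditionally Gaussian with variance at most $Cnm$. ∎

Let $\phi(b)=1/\max\{b,c_0\}$. For symmetric $A,A'$,
$$c_0^2\|\phi(A)-\phi(A')\|_F^2\le|\langle\phi(A)-\phi(A'),A-A'\rangle|. \tag{S.2}$$
Indeed, with eigenpairs $(\mu_i,x_i)$ and $(\mu_j',x_j')$, the inner product is $\sum_{i,j}(\phi(\mu_i)-\phi(\mu_j'))(\mu_i-\mu_j')\langle x_i,x_j'\rangle^2$. The squared norm has the analogous expansion, and $\phi$ is non-increasing and $c_0^{-2}$-Lipschitz.

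## S2 Deterministic Analysis

In this section we assume the conclusions of Lemmas 1 and S.1. Since $\operatorname{Tr}B\le Cm$ and $h/n\le m$, they give
$$|L(\theta)-m\log(1+\epsilon^2)|\le Cm\qquad(\theta\in\mathcal R). \tag{S.3}$$
Below, $D$ is a large constant depending only on $\kappa$, and $C_0$ is chosen after $D$.

**Lemma S.2 (capped weights)** *If $\theta,\theta'\in\mathcal R$, $\epsilon\le D$ and $W=\phi(\hat\Sigma(\theta))$, then*
$$\langle W,\hat\Sigma(\theta')-S\rangle\ge m\epsilon'(c\epsilon'-Ce_{\rm orc}-C\rho\epsilon).$$

*Proof:* Put $\Omega=W-S^{-1}=W-\phi(S)$, so $\|\Omega\|_2\le C$. By (S.2) and Lemma S.1(b,c),
$$c_0^2\|\Omega\|_F^2\le Cm\epsilon^2+C\epsilon\omega\|\Omega\|_F.$$
Hence $\|\Omega\|_F\le C\epsilon\sqrt m$. Also $\operatorname{Tr}W\ge m^2/\operatorname{Tr}W^{-1}\ge cm/(1+D^2)$.

With $U=\mathcal X(\theta'-\theta_*)$, the left side of the claim is $\langle W,U^TU\rangle/n-2\langle S^{-1}+\Omega,E^TU\rangle/n$. By (b), the first term is at least $\epsilon'^2(\operatorname{Tr}W-C\rho m)\ge cm\epsilon'^2$. By (c) and (d), the second has magnitude at most $C\epsilon'(me_{\rm orc}+\omega\|\Omega\|_F)$. ∎

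**Lemma S.3 (one step)** *Let $\chi=\sum_{j\le r}c_0/b_j$. There is a constant $c_1$ such that $\chi\le c_1m\min\{\epsilon^2,1\}$ implies:*

*(i) The AltMin update $\theta_+$ of $\theta$ has error $\epsilon_+\le Ce_{\rm orc}+\epsilon/2$.*

*(ii) If $\epsilon\ge Ce_{\rm orc}$, then $J(\theta,\theta_*)\le m-c_1m\min\{\epsilon^2,1\}$.*

*Proof:* Suppose $\epsilon>D$. Then $J(\theta,\theta_+)\le J(\theta,\theta_*)\le Cm/(1+\epsilon^2)$, which gives (ii) for large $D$. By (3) and (S.3), $J(\theta,\theta_+)\ge cm(1+\epsilon_+^2)/(1+\epsilon^2)$. These constants do not depend on $D$, so $\epsilon_+\le C\le D/2$.

Suppose $\epsilon\le D$. The matrix $\hat\Sigma(\theta)^{-1}-W$ is positive semidefinite with trace at most $\chi/c_0$. Lemma S.2 therefore gives
$$J(\theta,\theta')-J(\theta,\theta_*)\ge m\epsilon'(c\epsilon'-Ce_{\rm orc}-C\rho\epsilon)-Cc_1m\epsilon^2.$$
Take $\rho$ and $c_1$ small. The choice $\theta'=\theta_+$ makes the left side non-positive and yields (i). The choice $\theta'=\theta$ yields (ii). ∎

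## S3 Probabilistic Analysis

### S3.1 Proof of Lemma 1

*A single Gaussian matrix.* Let $Z\sim\mathsf g$, and let $\mu_j$ be the eigenvalues of $Z^TZ/n$. Put $F=\sum_j\log_+\frac1{16\mu_j}$ and $r_0=\#\{j:\mu_j<1/16\}$. We claim that
$$\mathbb P(F>Cx/n)\le2e^{-x}\qquad(x>0). \tag{S.4}$$
The function $\big(\sum_j(\sqrt n/2-\sigma_j(Z))_+^2\big)^{1/2}$ is 1-Lipschitz and has median zero. It is at least $\sqrt{r_0n}/4$. So $r_0\le32x/n$ with probability at least $1-e^{-x}$.

The eigenvalues have the Wishart density
$$\psi(\mu)\propto\prod_j\mu_j^{(n-m-1)/2}e^{-n\mu_j/2}\prod_{i<j}|\mu_i-\mu_j|.$$
Apply the increasing bijection $\Phi(\mu)=\max\{\mu,\sqrt\mu/4\}$ to each coordinate. It moves only $r_0$ coordinates, each by at most $1/16$, and $\Phi'\ge1/2$. Therefore
$$\frac{\psi(\Phi(\mu))\prod_j\Phi'(\mu_j)}{\psi(\mu)}\ge e^{(n-m-1)F/4}\big(e^{-n/32}2^{-m}\big)^{r_0}.$$
The left side has expectation one. By Markov's inequality, $(n-m-1)F/4\le x+r_0n$ with probability at least $1-e^{-x}$. This proves (S.4).

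*Uniformity.* Fix $k$ and put $y=1+n^{-1}\log\binom pk$. The normalized residual is $w_0E+\mathcal X(w)$ for a unit vector $(w_0,w)$ in one of at most $\binom pk$ subspaces of dimension at most $2s+1$. For fixed $(w_0,w)$, its rows are i.i.d. Gaussian with covariance at least $I/\kappa$. As in Lemma S.1(a), its operator norm is at most $C\sqrt{ny}$ on all these spheres with probability $1-e^{-n}$.

Take $e^{-C'y}$-nets of the spheres. For $C_0$ large in terms of $C'$, they have at most $e^{3ny/2}$ points in total. Apply (S.4) with $x=2ny$. With probability at least $1-2e^{-n/2}$, every net point has $F\le Cy$ after whitening, and hence smallest singular value at least $c\sqrt n\,e^{-Cy}$. For large $C'$, moving from a net point to a nearby point at most halves each singular value. So, for constants $c''>0$ and $C''\ge1$,
$$\sum_j\log_+(c''/b_j)\le C''y.$$
Choose $c_0\le c''e^{-2C''}$. Then $2C''r+\sum_{j\le r}\log(c_0/b_j)\le C''y$. This gives the first claim of (5) when $r\ge1$, and the claim is trivial when $r=0$. Finally, sum the failure probabilities over $k\le s$.

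*The second claim.* It follows from the first if $\tau^2\ge1/2$. Otherwise, let $P$ project onto the collapsed directions. By (S.1) and Lemma S.1(a,c),
$$c_0r\ge\langle P,B\rangle\ge cr-Cr\sqrt{m/n}-C\tau\sqrt{rh/n}.$$
For small $c_0$ and large $C_0$, this gives $r\le C\tau^2h/n$. ∎

### S3.2 Proof of Lemma 2

From $T^c$ form $3m^4$ disjoint groups, each consisting of $k$ lists of $M\ge p/m^{10}$ indices. It suffices to show that one group succeeds with probability at least $1/3$.

Put $\xi=\log4k\le4\log m$ and $\gamma=(\sqrt{\log M}-\sqrt\xi)^2$. Then $\gamma\ge\log p-7\sqrt{\log p\log m}$, so $\mathsf g(A)\ge e^{-k\gamma}$. For independent $Z_1,\dots,Z_k\sim\mathsf g$ and $Q\subseteq[k]$, define
$$f=\mathbf 1_A\Big(k^{-1/2}\sum_iZ_i\Big)\Big/\mathsf g(A),\qquad f_Q=\mathbb E[f\mid Z_i,\ i\in Q].$$
Hypercontractivity with $\varrho^2=|Q|/k$ gives $\mathbb Ef_Q^{1+\alpha}\le e^{\alpha(1+\alpha)|Q|\gamma}$. Take $\alpha=\sqrt{\xi/\gamma}$, so that $\log(M/4k)=(1+\alpha)\gamma+\xi/\alpha$. Then
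$$\mathbb E\big[f\,\mathbf 1\{f_Q>(M/4k)^{|Q|}\}\big]\le(M/4k)^{-\alpha|Q|}\,\mathbb Ef_Q^{1+\alpha}\le(4k)^{-|Q|}.$$
Let $\bar f=f$ when $f_Q\le(M/4k)^{|Q|}$ for all $Q$, and $\bar f=0$ otherwise. Summing over nonempty $Q$ gives $\mathbb E\bar f\ge2-e^{1/4}$.

Let $Y$ be the average of $\bar f$ over the $M^k$ ways to choose one $G_j$ from each list. The fraction of pairs of choices that agree exactly on $Q$ is at most $M^{-|Q|}$. Each such pair contributes $\mathbb E(\mathbb E[\bar f\mid Z_Q])^2\le(M/4k)^{|Q|}$. Hence $\mathbb EY^2\le e^{1/4}$, and
$$\mathbb P(Y>0)\ge(2-e^{1/4})^2e^{-1/4}>1/3.\qquad∎$$

### S3.3 Nearly singular residuals

Suppose $\|\theta_*\|\le1$ and $\delta\le1$, and let $A_\delta=\{Z:\sigma_{\min}(R(0)-Z)\le\delta\sqrt n\}$. This set depends only on $E$ and $(G_j)_{j\in T}$. On the event of Lemma S.1(a),
$$\mathsf g(A_\delta)\ge e^{-Cn}\delta^{\,n-m+1}. \tag{S.5}$$
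To see this, bound $\sigma_{\min}$ by the distance from the first column to the span of the others. Given the other columns, this distance is the norm of an $N(y,I_{n-m+1})$ vector with $\|y\|\le C\sqrt n$. Its density is at least $e^{-Cn}$ on the cube $[-\delta,\delta]^{n-m+1}$.

### S3.4 Escaping a collapse

Here we assume the hypotheses of Theorem 2, together with $n<C_1h/\log m$. Put $\nu=n/h$ and $\beta=\zeta/2$.

We have $m^{2-\zeta}\ge h\ge(C_2/C_1)m\log m$. Taking $C_2$ large therefore makes $m$ as large as we wish, and gives $p\ge m^{20}$, $s\log p\le2h$ and $n\le h\le m^2$. Unnamed constants below do not depend on $C_2$, and $o(\cdot)$ refers to $m\to\infty$. The hypotheses imply
$$\frac1\nu\ge\frac{\log m}{C_1},\qquad m\nu^2\ge\frac{m^\zeta}{\log m},\qquad\frac{\rho^2}2\le\frac mn\le\min\Big\{\frac1{C_2},\frac{\nu\log m}{C_2^2}\Big\}. \tag{S.6}$$
By (5), there is a constant $c_2\le1$ such that $r\ge1$ implies $\tau^2\ge c_2\nu$.

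**Proposition S.1** *W.h.p., for every $\theta\in\mathcal R$ with $b_1<m^{-\beta}$ there is $\theta'\in\mathcal R$ with $J(\theta,\theta')\le m-1$.*

*Proof:* **Step 1: two sets.** Let $k=\|\theta_{T^c}\|_0$ and $d=\#\{j:b_j<m^{-\beta}\}$, so $1\le d\le r\le C\tau^2/\nu$. Using (S.1), put
$$N=\mathcal G(a),\quad\bar B=N^TN/n+\tau^2I,\quad V=(v_1,\dots,v_d),\quad\Pi=I-VV^T,\quad K=\Pi\bar B^{-1}\Pi.$$
By Lemma S.1(a), $c_0I\preceq\bar B\preceq CI$. Define
$$\ell(Z)=\langle K,N^TZ\rangle/n,\qquad q(Z)=\langle K,Z^TZ/n-I\rangle.$$
Their values $\ell_0,q_0$ at $Z=\mathcal X(u)$ have magnitude at most $C\rho m\le m$. Put $x_j=\sqrt{b_j}$ for $j\le d$. By (5), $e^{-C/\nu}\le x_j\le m^{-\beta/2}$. For a small constant $c_3$, set
$$\Lambda=m^{\beta/4},\qquad\alpha=\min\{\tfrac12,\,c_3\tau^2\log m\},\qquad\tau'=\tau\sqrt{1-\alpha}.$$
For large $m$ we have $\alpha\ge\tau^2/2$. By (S.6), $\rho^2\le C\alpha/C_2$.

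Call $\pi=(a,\tau,V,x,\ell_0,q_0)$ *admissible* if $(a,\tau)$ is a unit vector with $\tau\ge\sqrt{c_2\nu}$, $V$ has orthonormal columns, and $x,\ell_0,q_0$ lie in the ranges above. All the preceding definitions make sense for any admissible $\pi$. Let
$$A_\pi=\big\{Z:\ \|(N-\tau Z)v_j\|\le2x_j\sqrt n\ \ (j\le d),\ \ |\ell(Z)-\ell_0|\le1,\ \ |q(Z)-q_0|\le1\big\}.$$
Define $A'_\pi$ by replacing the first $d$ constraints with $\|(N-\tau'Z)v_j\|\le6\Lambda x_j\sqrt n$.

**Step 2: the second set is larger.** We claim that
$$\mathsf g(A'_\pi)\ge m^{\beta nd/8}\,\mathsf g(A_\pi). \tag{S.7}$$
The vectors $Zv_j$ and the matrix $Z\Pi$ are independent, and $\ell,q$ depend only on $Z\Pi$. So it suffices to gain a factor $m^{\beta n/8}$ for each $j$.

Put $y=Nv_j$ and $x=2x_j$. The vector $y-\tau Zv_j$ has law $N(y,\tau^2I)$. Map the ball $\|z\|\le x\sqrt n$ into the ball of radius $3\Lambda x\sqrt n$ by
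$$z'=\Lambda z+2\Lambda x\sqrt n\,y/\|y\|,$$
omitting the shift if $y=0$. This map has Jacobian $\Lambda^n$, and
$$\|y-z\|^2-\|y-z'\|^2\ge2\Lambda x\sqrt n\,\|y\|-9\Lambda^2x^2n.$$
If $\|y\|\ge5\Lambda x\sqrt n$, the density does not decrease. Otherwise $\|y\|^2/n=o(1)$, so $\tau^2\ge c_0/2$ because $\bar B\succeq c_0I$. The density then loses at most a factor $e^n$.

Next, $\|y-z'\|^2\le Cn$. Replacing $\tau$ by $\tau'$ therefore loses at most a factor $e^{Cn\alpha/\tau^2}\le m^{Cc_3n}$. The net gain is $\Lambda^ne^{-n}m^{-Cc_3n}$, which proves (S.7) for small $c_3$.

**Step 3: a new support.** For each $(k,d)$, take deterministic nets of precision $e^{-C'/\nu}$ within the admissible parameters and within the $k$-sparse unit vectors outside $T$.

Consider $\|(N-\tau Z)v_j\|/\sqrt n$, $\|(N-\tau'Z)v_j\|/\sqrt n$, $\ell(Z)$ and $q(Z)$, where $Z=\mathcal X(w)$ for a $k$-sparse unit vector $w$. By Lemma S.1, they are $m^{O(1)}$-Lipschitz in $(\pi,w)$. By (S.6), for large $C'$ rounding changes each of them, and each parameter, by at most $\min_jx_j/4$. In particular, the rounding $(\tilde\pi,\tilde u)$ of $(\pi,u)$ satisfies $\mathcal X(\tilde u)\in A_{\tilde\pi}$.

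There are $O(md)$ real coordinates. By (S.6), the number of net pairs is at most $p^ke^{Cmd/\nu}\le p^km^{\beta nd/32}$. Condition on $E$ and $(G_j)_{j\in T}$. The sets are then fixed, and each $\mathcal X(\tilde u)$ has law $\mathsf g$. A union bound shows that w.h.p., for all $k,d$, every net pair with $\mathcal X(\tilde u)\in A_{\tilde\pi}$ has
$$\mathsf g(A_{\tilde\pi})\ge p^{-k}m^{-\beta nd/16}. \tag{S.8}$$
By (S.7), $\mathsf g(A'_{\tilde\pi})\ge p^{-k}m^{\beta n/16}$. Lemma 2 applies, because
$$7k\sqrt{\log p\log m}\le7\sqrt{2mh\log m}\le10\,n\log m/C_2.$$
There are at most $m^{m^3+2}$ choices of $(k,\tilde\pi)$, so w.h.p. the lemma applies to all the relevant sets at once. We obtain a $k$-sparse unit vector $u'$ outside $T$ with $Z'=\mathcal X(u')\in A'_{\tilde\pi}$. Undoing the rounding gives
$$\|(N-\tau'Z')v_j\|^2\le Cn\Lambda^2b_j\ \ (j\le d),\qquad|\ell(Z')-\ell_0|\le2,\qquad|q(Z')-q_0|\le2. \tag{S.9}$$

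The bound (S.8) also controls $\ell_0$. Its right side is at least $e^{-Ch\log m}$, since $nd\le Ch$. Under $\mathsf g$, the variable $\ell(Z)$ is centered Gaussian with variance at most $Cm/n$. Hence
$$|\ell_0|\le C\sqrt{m\log m/\nu}=o(\tau m), \tag{S.10}$$
where the last step uses $\tau^2\ge c_2\nu$ and (S.6).

**Step 4: the objective decreases.** Let $\theta'=\theta_T+\sqrt{1-\alpha}\,\|\theta_{T^c}\|\,u'\in\mathcal R$ and $B'=(N-\tau'Z')^T(N-\tau'Z')/n$. Then $J(\theta,\theta')-m=\langle B^{-1},B'-B\rangle$. With $\Omega=\phi(B)-\phi(\bar B)$, decompose
$$B^{-1}=W_1+K+\Pi\Omega\Pi,\qquad W_1=\sum_{j\le d}\frac{v_jv_j^T}{b_j}+\sum_{d<j\le r}\Big(\frac1{b_j}-\frac1{c_0}\Big)v_jv_j^T\succeq0.$$

*First term.* Lemma S.1(a) gives $\|B'\|_2\le C\tau^2/\nu$. By (S.9), (5) and (S.6),
$$\langle W_1,B'-B\rangle\le C\Lambda^2d+rm^\beta\|B'\|_2\le Cm^\beta\tau^4/\nu^2=o(\alpha\tau^2m).$$

*Second term.* We have $\operatorname{Tr}K\ge c(m-d)$ and $d=o(m)$. By (S.9) and (S.10),
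$$\langle K,B'-B\rangle=-\alpha\tau^2(\operatorname{Tr}K+q_0)+2(\tau-\tau')\ell_0+O(1)\le-c\,\alpha\tau^2m+O(1).$$

*Third term.* Let $\Delta$ be either $B-\bar B$ or $B'-\bar B+\alpha\tau^2I$. By Lemma S.1(b,c), every symmetric $\Omega'$ satisfies
$$|\langle\Omega',\Delta\rangle|\le C\big(\tau\omega\|\Omega'\|_F+\tau^2\omega^2\|\Omega'\|_2\big).$$
Taking $\Omega'=\Omega$ and using (S.2) gives $\|\Omega\|_F\le C\tau\omega$. Taking $\Omega'=\Pi\Omega\Pi$ then gives
$$\langle\Pi\Omega\Pi,B'-B\rangle\le C\tau^2\omega^2+\alpha\tau^2\sqrt m\,\|\Omega\|_F\le C\tau^2m(\rho^2+\alpha\rho).$$

For large $C_2$, the three terms sum to at most $-c\alpha\tau^2m+O(1)$. This is at most $-1$, because $\alpha\tau^2m\ge c_2^2m\nu^2/2\to\infty$. ∎

## S4 Proofs of Theorems 1–5

We work on the events of Lemmas 1 and S.1.

### Proof of Theorem 1

Put $H=s\log p\ge h/2$, $\lambda=H/(n-3m/4)$ and $\delta=e^{-\lambda}$. With $c$ the small constant in the hypothesis,
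$$n\log m\le2c^2m\lambda,\qquad s\sqrt{\log p\log m}\le2c\,m\lambda. \tag{S.11}$$
The hypothesis and (A3) also give $m\log m/c^2\le h$ and $m\le n\le c^2m^2/\log m$. So $m$ is large, $p\ge m^{20}$ and $\delta\le m^{-20}$.

*The start.* By (S.5), $\log\mathsf g(A_\delta)\ge-H+(m/4-1)\lambda-Cn$. By (S.11) and Lemma 2, there is $\theta_0$ with $s$ entries equal to $s^{-1/2}$, all outside $T$, such that $\sigma_{\min}(R(\theta_0))\le\delta\sqrt n$. By (3) and (S.3), every descent sequence from $\theta_0$ stays in $\mathcal K=\{\theta\in\mathcal R:\|\theta\|\le C\}$.

*Forbidden pairs.* For unit $v$, write $\sigma(\theta,v)=\|R(\theta)v\|/\sqrt n$. We claim that w.h.p. none of the following occurs with $\theta,\theta'\in\mathcal K$.

- **(P1)** $\sigma(\theta,v),\sigma(\theta',v)\le m\delta$ and $\|\theta-\theta'\|\ge1/m$.
- **(P2)** $\sigma(\theta,v),\sigma(\theta',v')\le m\delta$ and $\|\theta-\theta'\|\ge\delta^{1/2}$, with $\theta,\theta'$ having the same support.
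- **(P3)** $\sigma(\theta,v)\le\delta$ and $\sigma(\theta,v')\le\delta^{1/4}$, with $v\perp v'$.

For fixed arguments, the rows of $(R(\theta)v,R(\theta')v')$ are i.i.d. Gaussian. Their covariance dominates $\kappa^{-1}$ times the Gram matrix of $(1,\theta-\theta_*)\otimes v$ and $(1,\theta'-\theta_*)\otimes v'$. That Gram determinant is at least $\Delta^2=\max\{\|\theta-\theta'\|^2,\,1-\langle v,v'\rangle^2\}$. Bounding the density gives
$$\mathbb P\big(\sigma(\theta,v)\le\delta_1,\ \sigma(\theta',v')\le\delta_2\big)\le(C\delta_1\delta_2/\Delta)^n.$$
Round all arguments to $\delta$-nets, support by support. This changes $\sigma$ by at most $C\sqrt m\,\delta\le m\delta$ and at most halves the required separation. Up to an additive $Cn\log m$, the logarithms of the three union bounds are
$$2H+(2s+m-2n)\lambda,\qquad H+(2s+2m-\tfrac32n)\lambda,\qquad H+(s+2m-\tfrac54n)\lambda.$$
Substitute $H=(n-3m/4)\lambda$, and use $s\le m/8$ and $n\ge10m$. Each expression is then at most $-m\lambda/4$. By (S.11), the claim follows.

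*Confinement.* We show by induction that $\|\theta_t-\theta_0\|<\delta^{1/2}$. Suppose this holds at time $t$. The singular values of $R(\theta_t)/\sqrt n$ are then within $\sqrt{2m\delta}$ of those of $R(\theta_0)/\sqrt n$.

Since (P3) does not occur, the $m-1$ largest singular values at time zero exceed $\delta^{1/4}$. So they change by a relative amount of at most $1/(2m)$. As $L(\theta_t)\le L(\theta_0)$, some unit $v$ has $\sigma(\theta_t,v)\le2\delta$. By (4), $\sigma(\theta_{t+1},v)\le2\sqrt m\,\delta\le m\delta$.

Since (P1) does not occur, $\|\theta_{t+1}-\theta_0\|<2/m<s^{-1/2}$. So $\theta_{t+1}$ has the same support as $\theta_0$. Since (P2) does not occur, $\|\theta_{t+1}-\theta_0\|<\delta^{1/2}$, which completes the induction. All iterates thus avoid $T$ and have $\epsilon_t\ge\|\theta_t\|\ge1/2$.

Finally, run exact AltMin. As $L$ is bounded below, (3) gives $\min_{\theta'}J(\theta_t,\theta')\to m$. Every limit point is therefore a fixed point. ∎

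### Proof of Theorem 2

If $n\ge C_1h/\log m$, the claim follows from Theorem 4, proved below. Otherwise we are in the setting of Section S3.4.

Suppose the current iterate has $\epsilon^2\ge c_2\nu$. If $b_1<m^{-\beta}$, Proposition S.1 gives a point with $J\le m-1$. If $b_1\ge m^{-\beta}$, then (5) and (S.6) give
$$\chi\le C\tau^2m^\beta/\nu=o(m\tau^2),\qquad e_{\rm orc}^2=1/(m\nu)=o(\nu).$$
Since $\tau^2\le\min\{\epsilon^2,1\}$, Lemma S.3(ii) yields $J(\theta,\theta_*)\le m-1$.

In both cases $L$ drops by at least one, by (3). By (S.3), this can happen at most $t_0$ times, so the iterates enter the ball $\epsilon^2<c_2\nu$ by time $t_0$. In that ball $r=0$. Lemma S.3(i) then keeps the iterates in the ball and gives the stated bound. For a fixed point, apply the bound to the constant sequence. ∎

### Proof of Theorem 3

We have $h/s\ge h/n\ge(\log m)/c$. For small $c$, this gives $p\ge m^{200}$ and $h/2\le s\log p\le2h$.

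Take $\delta=e^{-h/(8n)}$. By (S.5), $\log\mathsf g(A_\delta)\ge-h/4\ge-\frac12s\log p$. Lemma 2 yields a unit $\theta_0$ supported outside $T$ with $\lambda_{\min}(\hat\Sigma(\theta_0))\le e^{-h/(4n)}$.

For $t\le h/(8n\log m)$, inequality (4) gives $b_1\le e^{-h/(8n)}$ at $\theta_t$. If $\theta_t$ has $k$ nonzero entries outside $T$, then (5) forces $h/16\le Ck\log p$. Hence $k\ge c'^2s$. An $s$-sparse vector with $k$ entries outside $T$ misses at least $k$ coordinates of $T$. So $\epsilon_t^2\ge k/s\ge c'^2$. ∎

### Proof of Theorem 4

By (5), for large $C_1$ every $\theta\in\mathcal R$ satisfies
$$\chi\le re^{Ch/n}\le C\tau^2\,\frac{\log m}{C_1}\,m^{C/C_1}\le c_1m\min\{\epsilon^2,1\}.$$
Iterating Lemma S.3(i) proves the theorem. ∎

### Proof of Theorem 5

Optimality of $\theta_0$ gives $\|\mathcal X(\theta_0-\theta_*)\|_F^2\le2\langle E,\mathcal X(\theta_0-\theta_*)\rangle$. By Lemma S.1(b,d), $\epsilon_0\le Ce_{\rm orc}$. The same two bounds and (3) give
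$$L(\theta_0)-L(\theta_*)\le\langle S^{-1},\hat\Sigma(\theta_0)-S\rangle\le Cme_{\rm orc}^2=Ch/n.$$
By (S.3), $L$ attains its minimum on $\mathcal R$. It therefore suffices to consider any $\theta\in\mathcal R$ with $L(\theta)\le L(\theta_*)+Ch/n$.

By (S.3), such a point has $\epsilon\le D$. Let $W=\phi(\hat\Sigma(\theta))$. By (5), $L(\theta)\ge\log\det W^{-1}-Ch/n$. Concavity of $\log\det$ and $W^{-1}\succeq\hat\Sigma(\theta)$ give
$$\log\det W^{-1}-L(\theta_*)\ge\langle W,W^{-1}-S\rangle\ge\langle W,\hat\Sigma(\theta)-S\rangle.$$
Lemma S.2 with $\theta'=\theta$ now yields $m\epsilon(c\epsilon-Ce_{\rm orc})\le Cme_{\rm orc}^2$. Hence $\epsilon\le Ce_{\rm orc}$. ∎
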